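# TEST-TIME ADAPTATION AGAINST SELFISH ATTACKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximin threat model for test-time adaptation gives the whole test batch to one attacker. We ask what happens when the batch comes from many attackers, each of whom wants only its own points misclassified. We show that such attackers can be induced to label the batch for the defender. Suppose that each attacker owns at most $k$ of the $m$ test points. For any binary class of VC dimension $d$, we construct a defender that uses no labeled data and no pretrained model, and does not know the attack norm. In every equilibrium its error is within $O(\sqrt{kd/m})$ of the best robust error in the class, measured at an arbitrarily slightly larger radius. This is the optimal rate of supervised robust learning from $m/k$ labeled examples, and we prove that it is also optimal here. Consequently, one label-free defender approaches the robust Bayes error for all target domains and all norms. We also show that if the attackers see the whole labeled batch and each owns less than half of it, the error can be made arbitrarily small. The threshold of one half is sharp.

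## 1 INTRODUCTION

A test-time adaptation algorithm sees a batch of unlabeled points before it has to classify them. Anonymous (2020) studied such algorithms under attack by introducing the *maximin threat model*, in which the attacker perturbs the batch first and the defender chooses a model afterwards. They observed that the valuation of this game, $\mathbb E_V[\max_U\min_F L(F,\widetilde V)]$, is at most the classic minimax robust error. They also noted that the valuation does not describe an algorithm, because the inner minimization uses the test labels. Their candidate defense needs the labeled source data at test time, and they asked whether a robust defense can do without it.

Their example of a batch is a collection of photos uploaded to a social network. Those photos have many owners. A user who perturbs her photo to avoid being tagged has no reason to care whether a stranger is tagged. Against a fixed model this makes no difference, since the attack decomposes over points. Against an adaptation algorithm, each perturbation affects everyone's predictions, so the attackers are playing a game with one another. We ask: *how robust can test-time adaptation be when the attackers are selfish?*

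The answer rests on a simple observation. Suppose that the defender reads a "claimed label" from the low-order digits of each point, and occasionally predicts the *opposite* of the claim. An attacker who wants to be misclassified should then claim its true label. The defender can use that claim to classify everybody else.

The difficulty is that an attacker may own several points, and the defender does not know which. Such an attacker can lie on one point to poison the predictions on its others. The reward for a true claim must outweigh this, and every reward is paid in classification errors.

Our main result (Theorem 1) pays each point in proportion to its influence. If no attacker owns more than $k$ of the $m$ points, the resulting defender attains *the valuation of the maximin game* up to $O(\sqrt{kd/m})$, in every equilibrium and whatever the attackers know. It is data-oblivious and attack agnostic, and it calls only ordinary weighted empirical risk minimization (ERM).

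For comparison, the optimal excess error of robust learning from $n$ clean labeled target points with a known attack type is $\Theta(\sqrt{d/n})$ (Hanneke & Shaeiri, 2026). We obtain that rate with $n=m/k$, using neither resource. In this sense each attacker is worth one labeled example. Against a single attacker, no label-free defender can guarantee error below $1/2$.

We then show that the rate is optimal among all label-free defenders (Theorem 2). The hard instances have attackers who know little about one another. If all attackers see the whole labeled batch, as the attacker of the original model does, they can be made to report on one another. The error is then arbitrarily small as long as $k<m/2$ (Theorem 3).

Section 2 fixes notation and Section 3 defines the threat model. Section 4 states the results. Section 5 gives a consequence for the evaluation of defenses and lists open questions. Proofs and related work are in the appendices.

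## 2 PRELIMINARIES

Let $\mathcal X=\mathbb R^p$ and $\mathcal Y=\{\pm1\}$. A batch is $V=((x_i,y_i))_{i\le m}$, its perturbed features are $U=(z_i)_{i\le m}$, and $\widetilde V=((z_i,y_i))_{i\le m}$. We write $L(F,\widetilde V)$ for the fraction of points that $F$ misclassifies, and $z^{(1)}$ for the first coordinate of $z$. The class $\mathcal F$ has VC dimension $d\ge1$. We make the usual measurability assumptions. All $O(\cdot)$ terms hide absolute constants.

**Attack types.** An attack type assigns a set $N(x)$ of allowed perturbations to each $x$. For $\kappa\ge1$, it is *$\kappa$-regular* if every $N(x)$ is compact and convex, contains the segment $\{x+se_1:|s|\le1/\kappa\}$, and lies within $\ell_1$ distance $\kappa$ of $x$. Closed balls of any norm and any positive radius are $\kappa$-regular for all large $\kappa$. Put $N_\rho(x)=N(x)+[-\rho,\rho]^p$.

**Benchmarks.** The robust error of $F$ on a distribution $P$ is $R_\rho(F)=\Pr_P[\exists z\in N_\rho(x):F(z)\ne y]$. The robust Bayes error $R^*$ is the infimum of $R_0(F)$ over all Borel classifiers. The valuation of the maximin game is
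$$\mathrm{val}_\rho=\mathbb E_V\Big[\max_{z_i\in N_\rho(x_i)}\ \min_{F\in\mathcal F}L(F,\widetilde V)\Big].$$
For $V\sim P^m$ we have $\mathrm{val}_\rho\le\inf_{F\in\mathcal F}R_\rho(F)$ (Anonymous, 2020, Proposition 1).

## 3 THREAT MODEL

**Definition 1 (Selfish maximin threat model).** *Fix an attack type $N$ and integers $1\le k\le m$. The defender publishes a randomized algorithm $\Gamma$, whose coins are private.*

**Before game starts**
- *Nature draws a target distribution $P$, and then a batch $V\sim P^m$.*
- *Nature draws a partition $\Pi$ of $[m]$ into blocks of size at most $k$, and a signal for each block. These may depend arbitrarily on $P$, on $V$ and on one another.*

**Test time**
- **(Attackers)** *Each block $S\in\Pi$ is an attacker. It sees $S$, its labeled points $(x_i,y_i)_{i\in S}$ and its signal. It chooses $z_i\in N(x_i)$ for $i\in S$, possibly at random.*
- **(Defender)** *On input $U$ alone, $\Gamma$ outputs labels $\hat y_1,\dots,\hat y_m$.*

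**Evaluation:** *Attacker $S$ receives the payoff $\#\{i\in S:\hat y_i\ne y_i\}$. The defender's error is $\mathrm{err}=\frac1m\mathbb E\,\#\{i:\hat y_i\ne y_i\}$.*

We call the joint law of nature's draws the *environment*.

**Definition 2 (Equilibrium).** *Fix a strategy for each possible block $S$, and let its payoff be zero when $S\notin\Pi$. The regret of $S$ is the supremum of the gains in expected payoff that it can obtain by changing its strategy alone. The strategies form a $\xi$-equilibrium if the regrets sum to at most $\xi m$. An equilibrium is a $0$-equilibrium.*

**Modeling differences.** **(1)** With $\Pi=\{[m]\}$ we recover the maximin threat model, for a defender without source data or a pretrained model. **(2)** If $\Gamma$ applies a fixed model, every equilibrium has exactly that model's robust error. Selfishness can therefore help only a defender that adapts. **(3)** The signals let attackers share information and randomness, so correlated equilibria are included. **(4)** Our upper bounds hold in *every* equilibrium, so the defender need not steer the attackers to a particular one.

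## 4 SEPARATING SELFISH AND COORDINATED ATTACKS

### 4.1 Attaining the valuation without labels

Let $\alpha=\frac{kd}{m}\log\big(e+\frac{em}{kd}\big)$.

**Theorem 1 (Selfish attackers label the batch).** *For every $\mathcal F$, $k$, $\kappa$ and $\rho,\delta\in(0,1]$, there is a defender $\Gamma$ with the following property. For every $\kappa$-regular attack type, every environment and every $\delta^2$-equilibrium,*
$$\mathrm{err}\le\mathrm{val}_\rho+O\Big(\delta+\min\Big\{\sqrt{kd/m},\ \sqrt{\alpha\,\mathrm{val}_\rho}+\alpha\Big\}\Big).$$
*The defender makes at most $m$ calls to a weighted ERM oracle for $\mathcal F$.*

The rate does not depend on $\kappa$ or $\rho$. They affect only the size of a small jitter and the numerical precision at which the defender reads its input. Thus a very crude bound $\kappa$ suffices, and $\rho$ and $\delta$ may be arbitrarily small.

The payoffs under this defender are Lipschitz in $U$. Equilibria therefore exist, for example, in all finitely supported environments (Glicksberg, 1952) and in the setting of part (2) below (Milgrom & Weber, 1985). The proof asks little of the attackers: it uses only that they do not profit from one explicit move of $\ell_1$ length at most $2\rho\delta^2/k$ per point.

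**Corollary 1 (One defender for all domains and norms).** *Let $k=o(m)$.*

*(1) There are defenders $\Gamma_m$ such that, for every fixed target $P$ and every norm-ball attack type, every sequence of environments with target $P$ and of equilibria satisfies $\limsup_m\mathrm{err}\le R^*$.*

*(2) If $P$ is fixed and each attacker owns one point and has no signal, then $\mathrm{err}\ge R^*$ in every equilibrium of every defender.*

### 4.2 The rate is optimal

Say that points $o_1,\dots,o_d$ are *shattered with slack* if every labeling of them is realized by some $F\in\mathcal F$ that is constant on each $N_\rho(o_j)$. For regular attack types, halfspaces in $\mathbb R^{d-1}$ shatter the vertices of a large simplex with slack.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds. Let $N$ be regular, let $d\ge2$ points be shattered with slack, and let $1\le k\le m$.*

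*(1) In some environment, every $\xi$-equilibrium of every defender has*
$$\mathrm{err}\ge\mathrm{val}_\rho+c\min\{1,\sqrt{kd/m}\}-\xi.$$

*(2) In some environment with $\mathrm{val}_\rho=0$, every $\xi$-equilibrium of every defender has*
$$\mathrm{err}\ge c\min\{1,kd/m\}-\xi.$$

*Both bounds hold even if the defender is told $N$, the environment and $\Pi$.*

So the first rate in Theorem 1 is tight up to a constant, and the rate at $\mathrm{val}_\rho=0$ is tight up to a logarithm. Given $P$, the batch in Theorem 2 consists of $m$ independent points. The factor $k$ comes entirely from their ownership.

### 4.3 Attackers who see the whole batch

Call an environment *informed* if every signal contains $V$.

**Theorem 3 (Threshold at one half).** *Let the attack type be $\kappa$-regular.*

*(1) If $k<m/2$, then for every $\delta\in(0,1]$ there is a defender, depending only on $m,\kappa,\delta$, such that every informed environment has an equilibrium, and all its equilibria have $\mathrm{err}=\delta$.*

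*(2) If $k>m/2$, there are two informed environments with $R^*=0$ such that, for every defender and every choice of an equilibrium in each, one of the two errors is at least $k/m-1/2$.*

Part (1) involves no hypothesis class, and holds even when the labels are independent of the features. Its defender adapts the mechanism of Abreu & Matsushima (1992) to players whose identities are hidden. Part (2) with $k=m$ gives the bound of $1/2$ for a single attacker.

## 5 ADAPTIVE ATTACKS AND FUTURE DIRECTIONS

Selfish behavior also arises by accident when defenses are evaluated. The standard instantiation of the FPAM attack of Anonymous (2020) alternates between adapting a model and maximizing each point's loss against that model. Such an attack can be made to reveal every label.

Fix $\delta\in(0,1/2)$ and $\rho\in(0,1]$, and let $\omega=\pi\kappa^2/(\rho\delta^2)$. Call a randomized model *baited* if its mean prediction at $z$ is
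$$(1-\delta)\,\mathbb E_u F(z+u)-\delta\cos(\omega z^{(1)}),$$
where $F:\mathcal X\to[-1,1]$ and $u$ is uniform on $[-\rho,\rho]^p$. Averages of baited models are baited.

**Proposition 1 (Attacks on models leak labels).** *If $N$ is $\kappa$-regular and $z\in N(x)$ maximizes a baited model's error probability for the label $y$, then $y=\operatorname{sgn}\cos(\omega z^{(1)})$.*

Consider a defender that decodes labels by this formula, memorizes them in $F$, and outputs the baited model. Whenever the perturbed points are more than $2\rho$ apart in $\ell_\infty$, FPAM with exact maximization reports error at most $\delta$ after every round. This happens even for random labels, so the reported error does not certify robustness against a coordinated attacker.

Several questions remain open.

• *Can the batch contain honest users?* Our guarantees assume that every point belongs to an attacker, and an unattacked batch carries no claims. A practical defense would need to combine claims with source data.

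• *Is high precision necessary?* We use low-order digits as a channel. We do not know what is achievable for discrete attack types in which $N(x)$ has only a few elements.

• *Is the logarithm needed?* At $\mathrm{val}_\rho=0$ our bounds are $kd/m$ and $(kd/m)\log(e+em/kd)$.

## A PROOFS

### A.1 Proof of Corollary 1

(1) Let $\mathcal F_j$ consist of the classifiers that are constant on each half-open dyadic cube of side $2^{-j}$ in $[-j,j)^p$, and constant outside $[-j,j)^p$. Let $j=j(m)\to\infty$ so slowly that $k\cdot\mathrm{VC}(\mathcal F_j)/m\to0$. Apply Theorem 1 with $\delta=\rho=1/\kappa=1/m$. A given norm ball is $m$-regular for large $m$, so it suffices to show that $\limsup\mathrm{val}_\rho\le R^*$.

Write $N(x)=x+\Delta$, and fix a Borel classifier $F$ and $\eta>0$. By inner regularity there are compact sets $E_\pm$ such that $F=\pm1$ on $E_\pm+\Delta$ and $\Pr[x\in E_y]\ge1-R_0(F)-\eta$. The sets $E_\pm+\Delta$ are compact and disjoint, hence at positive distance. So for large $m$, some member of $\mathcal F_j$ equals $\pm1$ on $E_\pm+\Delta+[-\rho,\rho]^p$. This gives $\mathrm{val}_\rho\le R_0(F)+\eta$.

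(2) The other attackers' actions are independent of $(x_i,y_i)$. Let $\phi(z)$ be the probability that $\hat y_i=+1$ when attacker $i$ sends $z$. Its best-response payoff is the expectation of $\sup_{N(x)}(1-\phi)$ on positive points and $\sup_{N(x)}\phi$ on negative points. This equals $\int_0^1R_0(F_t)\,dt$, where $F_t(z)=+1$ exactly when $\phi(z)>t$. The integral is at least $R^*$. □

### A.2 Proof of Theorem 3

**The defender for part (1).** Let $T=\lceil m^4/\delta\rceil$. A message from point $i$ consists of a claim $c_i\in\{\pm1\}$ and reports $r_{1,i},\dots,r_{T,i}\in\{\pm1\}^m$. Number the $M$ possible messages, and decode $z_i$ as $\lfloor\kappa Mz_i^{(1)}\rfloor\bmod M$. By regularity, every point can send every message.

Call $(t,i)$ a *lie* if $r_{t,i}\ne(c_1,\dots,c_m)$, and order the lies lexicographically. The $\ell$-th lie incurs a fine $w_\ell=1/(\ell(\ell+1))$ on its point. Let $\varphi_i$ be the total fine on point $i$, so that $\sum_i\varphi_i<1$. The defender acts as follows.

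- With probability $1-\delta$, it picks $t\in[T]$ uniformly and outputs the coordinatewise majority of $r_{t,1},\dots,r_{t,m}$, breaking ties to $+1$.
- With probability $\delta$, it labels each point $i$ by $c_i$ with probability $\varphi_i/4$, and by $-c_i$ otherwise.

If all claims and reports are true, no attacker can change a majority, and the second branch already misclassifies every point. This is an equilibrium with error $\delta$. We show that every equilibrium is almost surely truthful.

*Claims are true.* Suppose that $S$ makes a false claim, and let it correct all its claims while keeping its reports. The first branch is unchanged. Its expected payoff in the second branch rises from at most $|S|-3/4$ to at least $|S|-1/4$. Hence in equilibrium $c=y$ almost surely, and the second branch pays $|S|-\frac14\sum_{i\in S}\varphi_i$ to $S$.

*Reports are true.* Otherwise, let $(t,i)$ be the first pair that is a lie with positive probability. Let the owner $S$ of $i$ deviate by setting $r_{t,i}=y$, which it knows.

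When this changes anything, it almost surely deletes the first lie. The total fine then strictly decreases, and each lie outside $S$ moves from some rank $\ell$ to rank $\ell-1$. So the fine on $S$ decreases by strictly more than the sum of $w_{\ell-1}-w_\ell$ over the lies outside $S$. There are two cases.

- No point outside $S$ lies at index $t$. Since $k<m/2$, the majority at $t$ is $y$ both before and after the deviation. So $S$ strictly gains.
- Some point outside $S$ lies at index $t$. That lie has rank $\ell\in[2,m]$, and $w_{\ell-1}-w_\ell\ge2/m^3$. So $S$ gains at least $\delta/(2m^3)$ from the second branch. It loses at most $k/T<\delta/(2m^3)$ from the first.

Thus some block has positive regret, a contradiction.

**Part (2).** Choose disjoint sets $B_+,B_-\subset[m]$ of size $m-k$. In environment $\pm$, the target is the point mass at $(x,\pm1)$, and the blocks are $B_\pm$ (if nonempty) and its complement.

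Consider the hybrid batch in which $B_+$ follows its equilibrium strategy from environment $+$, the block $B_-$ independently follows its strategy from environment $-$, and the other $2k-m$ points equal $x$. In either environment, the large block can produce this hybrid by deviating alone. Any prediction on one of those $2k-m$ points is wrong in exactly one environment. Hence the equilibrium payoffs of the two large blocks sum to at least $2k-m$. □

### A.3 Proof of Proposition 1

Suppose that $y\cos(\omega z^{(1)})\le0$, and move to the point $z^*$ of Claim 1 (Appendix C.3) with $k=1$. The cosine term raises the error probability by at least $\delta/2$. The other term changes it by at most $\delta^2<\delta/2$. So $z$ is not a maximizer. □

## B RELATED WORK

**Robust learning and transduction.** Goldwasser et al. (2020), Montasser et al. (2022) and Chen et al. (2022) study transductive robustness with labeled training data and one attacker. In the inductive setting, Montasser (2026) obtained sample complexity linear in the VC dimension, and Hanneke & Shaeiri (2026) obtained the optimal rates. Montasser et al. (2021) treat unknown attack types using labeled data and interaction with an attacker. These results need no assumption on the attackers' incentives, whereas ours need no labels.

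**Attacks that reveal information.** Kurakin et al. (2017) observed that gradient attacks can leak labels. Shan et al. (2020) plant weaknesses in a model in order to detect attacks, and Liu et al. (2026) use a directional bias of attacked inputs at test time. These are empirical predecessors of our bait. In Theorem 1 the attackers know about the bait and still prefer to take it.

**Mechanism design.** Creating strict incentives on a rare event is the idea of virtual implementation (Abreu & Sen, 1991). The repeated reports and the fine on the first liar in Theorem 3 are due to Abreu & Matsushima (1992). We use rank-dependent fines because the defender cannot tell which points share an owner. Nissim et al. (2012) obtain truthfulness by mixing a low-influence mechanism with one that gives strict incentives. Theorem 1 refines this pattern by matching each point's reward to its influence. Other models of incentives in learning include those of Dekel et al. (2010), Hardt et al. (2016) and Ehrenberg et al. (2024).

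**Targeted poisoning.** Our rates resemble those for poisoning an $\eta=k/m$ fraction of a labeled sample, namely $\Theta(d\eta)$ in the realizable case (Hanneke et al., 2022) and $\widetilde\Theta(\sqrt{d\eta})$ in the agnostic case (Chornomaz et al., 2025). There, most labels are true by assumption, while here every label comes from an attacker. Like the latter paper, our lower bound uses $d$ coins with independent random biases. Our upper bound uses random perturbation of ERM (Kalai & Vempala, 2005), with noise of the type studied by Chover et al. (1973).

## C PROOF OF THEOREM 1

**High-level structure of the defender.** To classify point $i$, the defender runs noisy ERM on a subsample of the other points' claims, together with the *reversed* claim of $i$. The reversal matters only when ERM is nearly undecided at $i$. We show that this is also the only situation in which the claim of $i$ can influence other points.

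**Detailed description.** Let $f(u)\propto e^{-|u|}(1+|u|)^{-2}$ be a probability density on $\mathbb R$, with distribution function $\Phi$. Let $K\ge1$ be the absolute constant of Claim 2, and set
$$q=\frac1{2K^4k},\qquad\omega=\frac{\pi\kappa^2k}{\rho\delta^2}.$$
All draws below are independent.

1. **Claims.** Draw $c_i\in\{\pm1\}$ with mean $\cos(\omega z_i^{(1)})$.
2. **Jitter.** Draw $z_i'$ uniformly from $z_i+[-\rho,\rho]^p$. Let $H=\{(F(z_i'))_{i\le m}:F\in\mathcal F\}$.
3. **Weights.** Draw $I_j\sim\mathrm{Bernoulli}(q)$ and $\zeta_j\sim f$. Put $W_j=I_j(c_j+\zeta_j)$.
4. **Prediction.** With probability $\delta$, output $\hat y=-c$. Otherwise, for each $i$, output the $i$-th coordinate of a maximizer over $h\in H$ of $(\zeta_i-c_i)h_i+\sum_{j\ne i}W_jh_j$.

With the convention $\max\emptyset=-\infty$, define the gap
$$G_i=\frac12\Big(\max_{h\in H:\,h_i=+1}\sum_{j\ne i}W_jh_j-\max_{h\in H:\,h_i=-1}\sum_{j\ne i}W_jh_j\Big).$$
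It does not depend on $c_i$, $I_i$ or $\zeta_i$. In the ERM branch, $\hat y_i=\operatorname{sgn}(G_i-c_i+\zeta_i)$ almost surely. We also use the even functions
$$g(u)=\Phi(u+1)-\Phi(u-1),\qquad\tau(u)=\mathbb E[\zeta\operatorname{sgn}(u+\zeta)]=2\int_{|u|}^\infty wf(w)\,dw.$$
We set $f=g=\tau=0$ at $\pm\infty$.

In the next two lemmas the jittered points are fixed, and expectations are over steps 3 and 4.

**Lemma 1 (Incentives).** *Let $|S|\le k$ and $j\in S$. Whatever the other claims are, changing $c_j$ from $-y_j$ to $y_j$ raises the expected number of errors on $S$ by at least $\delta$.*

**Lemma 2 (Accuracy).** *Fix the claims, and let $e^\circ=\min_{h\in H}\#\{i:h_i\ne c_i\}$. In the ERM branch,*
$$\mathbb E\,\#\{i:\hat y_i\ne c_i\}\le e^\circ+O\big(\min\{\sqrt{kdm},\ \sqrt{e^\circ m\alpha}+m\alpha\}\big).$$

*Proof of Theorem 1.* Let $\ell$ be the expected fraction of false claims. Let a block $S$ deviate by replacing each of its points $z_i$ by the point $z_i^*$ of Claim 1. All its claims then become true.

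We evaluate this deviation in two steps. First correct the claims while keeping the jittered points. By repeated use of Lemma 1, this gains at least $\delta$ per false claim. Then change the law of the jittered points. The total variation distance is at most $|S|\delta^2/k\le\delta^2$, and the payoff lies in $[0,|S|]$, so this loses at most $|S|\delta^2$.

Summing over blocks, the equilibrium condition gives $\delta\ell m-\delta^2m\le\delta^2m$. Thus $\ell\le2\delta$.

Since $z_i'\in N_\rho(x_i)$, we have $\mathbb Ee^\circ/m\le\mathrm{val}_\rho+\ell$. An error in the ERM branch requires $\hat y_i\ne c_i$ or $c_i\ne y_i$. Lemma 2 and Jensen's inequality therefore give
$$\mathrm{err}\le\delta+2\ell+\mathrm{val}_\rho+O\Big(\min\Big\{\sqrt{kd/m},\ \sqrt{\alpha(\mathrm{val}_\rho+\ell)}+\alpha\Big\}\Big).$$
The theorem follows from $\sqrt{\alpha\ell}\le\alpha+\delta$. □

### C.1 Proof of Lemma 1

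The branch $\hat y=-c$ contributes a gain of exactly $\delta$. It remains to show that the ERM branch contributes no loss.

**Effect on $j$.** Given $G_j$, point $j$ is misclassified with probability $\Phi(y_jc_j-y_jG_j)$. Correcting its claim raises its error probability by
$$\mathbb E\,g(G_j)\ge\frac2K\,\mathbb Ef(G_j),\tag{1}$$
by Claim 2.

**Effect on $i\ne j$.** If $h_i$ is constant on $H$, there is no effect. Otherwise, fix all weights except $W_i$ and $W_j$. For $a,b\in\{\pm1\}$ let
$$s_{ab}(w)=bw+\max_{h\in H:\,h_i=a,\,h_j=b}\ \sum_{l\ne i,j}W_lh_l.$$
When $W_j=w$, the gap $G_i$ equals
$$\gamma(w)=\tfrac12\big(\max_bs_{+b}(w)-\max_bs_{-b}(w)\big).$$
This function is finite and piecewise linear, with slopes in $\{0,\pm1\}$. Let $G_j^0$ be the value of $G_j$ when $W_i=0$, so that
$$G_j^0+w=\tfrac12\big(\max_as_{a+}(w)-\max_as_{a-}(w)\big).$$
We claim that, for all but finitely many $w$,
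$$\gamma'(w)\ne0\quad\Longrightarrow\quad|G_j^0+w|\le|\gamma(w)|.\tag{2}$$
Indeed, let $s_{ab}$ be the largest of the four scores. A nonzero slope means that the best score with first index $-a$ has second index $-b$. Hence
$$2|\gamma(w)|=s_{ab}-s_{-a,-b}\ge s_{ab}-\max\{s_{a,-b},s_{-a,-b}\}=2|G_j^0+w|.$$

Given $W_j=w$, the probability that $\hat y_i=+1$ is $\psi(w)=\Phi(\gamma(w)-c_i)$. The density $f$ decreases in $|u|$, so (2) and Claim 2 give $|\psi'(w)|\le Kf(G_j^0+w)$ almost everywhere. Flipping $c_j$ changes $\mathbb E\psi(W_j)$ in absolute value by
$$q\,\big|\mathbb E[\psi(\zeta+1)-\psi(\zeta-1)]\big|=q\Big|\int\psi'(w)g(w)\,dw\Big|\le2K^2q\,(f*f)(G_j^0)\le2K^3q\,f(G_j^0).$$
The event $I_i=0$ has probability at least $1/2$, is independent of $G_j^0$, and implies $G_j=G_j^0$. So $\mathbb Ef(G_j^0)\le2\,\mathbb Ef(G_j)$.

The total loss over $i\in S\setminus\{j\}$ is therefore at most $4K^3qk\,\mathbb Ef(G_j)=\frac2K\mathbb Ef(G_j)$. The gain (1) covers it. □

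### C.2 Proof of Lemma 2

Let $h^\circ\in H$ attain $e^\circ$, and let $h^*\in H$ maximize $\sum_iW_ih_i$. On the event $I_i=1$, we have $h_i^*=\operatorname{sgn}(G_i+c_i+\zeta_i)$ almost surely. Define
$$e^*=\sum_i\Pr[\operatorname{sgn}(G_i+c_i+\zeta_i)\ne c_i],\qquad\Psi=\mathbb E\sum_iI_i\zeta_ih_i^*=q\sum_i\mathbb E\,\tau(G_i+c_i)\ge0.$$
Taking expectations in $\sum W_ih_i^*\ge\sum W_ih_i^\circ$ gives $q(m-2e^*)+\Psi\ge q(m-2e^\circ)$. That is,
$$e^*\le e^\circ+\Psi/(2q).\tag{3}$$

The defender uses $-c_i$ in place of $+c_i$. This raises the probability of disagreeing with $c_i$ by $\mathbb Eg(G_i)$, which is at most $K^2\,\mathbb E\tau(G_i+c_i)$ by Claim 2. Hence
$$\mathbb E\,\#\{i:\hat y_i\ne c_i\}\le e^\circ+(K^2+\tfrac12)\,\Psi/q.$$
It remains to bound $\Psi/q$ in two ways.

**First bound.** Condition on the numbers $|I_i\zeta_i|$ and apply Lemma 3. Since $\zeta$ has finite variance, Jensen's inequality gives $\Psi=O(\sqrt{dqm})$. Thus $\Psi/q=O(\sqrt{kdm})$.

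**Second bound.** The noise is symmetric with exponential tails. So for an absolute $C\ge1$, we have $\mathbb Ee^{s\zeta}\le e^{Cs^2}$ whenever $|s|\le1/2$. Fix $\lambda\in(0,1]$, put $s=\lambda/(4C)$, and let
$$X_h=\sum_iI_i\zeta_i(h_i-h_i^\circ),\qquad n_h=\sum_iI_i\mathbb 1[h_i\ne h_i^\circ].$$
Given $I$, we have $\mathbb E\exp(s(X_h-\lambda n_h))\le1$ for each $h$. By the Sauer–Shelah lemma, $H$ has at most $(e+e\sum_iI_i/d)^d$ patterns on the subsample. Bounding the maximum of the exponentials by their sum, and using Jensen's inequality twice, gives
$$\mathbb E\max_h(X_h-\lambda n_h)\le\frac{4C\Lambda}\lambda,\qquad\text{where }\Lambda=d\log\Big(e+\frac{em}{kd}\Big).$$

Now $\Psi=\mathbb EX_{h^*}$, and (3) gives $\mathbb En_{h^*}\le q(e^*+e^\circ)\le2qe^\circ+\Psi/2$. It follows that $\Psi\le4\lambda qe^\circ+8C\Lambda/\lambda$. Choose $\lambda=\min\{1,\sqrt{\Lambda/(qe^\circ)}\}$. Since $\Lambda/q=O(m\alpha)$, we obtain $\Psi/q=O(\sqrt{e^\circ m\alpha}+m\alpha)$. □

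### C.3 Tools

**Claim 1.** *For every $z\in N(x)$ and $y\in\{\pm1\}$, there is $z^*\in N(x)$ with $\cos(\omega z^{*(1)})=y$ and $\|z^*-z\|_1\le2\rho\delta^2/k$. The jittered versions of $z$ and $z^*$ are within total variation distance $\delta^2/k$.*

*Proof.* Let $\lambda=\pi\kappa/\omega=\rho\delta^2/(\kappa k)\le1$. For $|s|\le1/\kappa$, the point $(1-\lambda)z+\lambda(x+se_1)$ lies in $N(x)$ and within $\ell_1$ distance $2\kappa\lambda$ of $z$. The first coordinates of these points fill an interval of length $2\pi/\omega$. Take the least $s$ for which the cosine equals $y$. Finally, shifting the uniform law on a cube of side $2\rho$ by $v$ changes it by at most $\|v\|_1/(2\rho)$ in total variation. □

**Claim 2.** *There is an absolute $K\ge1$ such that, for all $u$ and all $|t|\le2$,*
$$f(u+t)\le Kf(u),\qquad f*f\le Kf,\qquad\tfrac2Kf\le g\le2Kf,\qquad g(u)\le K^2\tau(u\pm1).$$

*Proof.* The first inequality holds for $K\ge9e^2$. For the second, note that $e^{-|w|-|u-w|}\le e^{-|u|}$. Also, one of $|w|$ and $|u-w|$ is at least $|u|/2$, so
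$$\int\frac{dw}{(1+|w|)^2(1+|u-w|)^2}\le\frac4{(1+|u|/2)^2}\le\frac{16}{(1+|u|)^2}.$$
The bounds on $g$ follow by integrating the first inequality. Finally,
$$\tau(u\pm1)\ge2\int_{|u|+1}^{|u|+2}f(w)\,dw\ge\frac2Kf(u)\ge\frac{g(u)}{K^2}.\qquad\square$$

**Lemma 3 (Dudley, 1978; Haussler, 1995).** *If $H\subseteq\{\pm1\}^m$ has VC dimension at most $d$, $a\in\mathbb R^m$, and $\varepsilon_i$ are independent uniform signs, then $\mathbb E\max_{h\in H}\sum_i\varepsilon_ia_ih_i=O(\sqrt d\,\|a\|_2)$.*

This is the entropy integral combined with the VC covering bound, applied to the measure with masses $a_i^2/\|a\|_2^2$.

## D PROOF OF THEOREM 2

We call the shattered points *sites*. Both environments are supported on the sites and have no signals. All points of a block have the same label.

For a block $S$, let $\mathcal R_S$ consist of all clean features, the partition, and the labels outside $S$. Let $\mu_S$ be the smaller of the two conditional probabilities of the label of $S$ given $\mathcal R_S$. If $S$ deviates by sending its clean features, the predictions are conditionally independent of its label. Hence every $\xi$-equilibrium satisfies
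$$m\cdot\mathrm{err}\ge\mathbb E\sum_{S\in\Pi}|S|\mu_S-\xi m.\tag{4}$$

### D.1 Part (1)

First assume that $n:=m/d\ge C_0k$, where $C_0$ is a large absolute constant.

**The environment.** Let $\beta=n/(100k)$. Give each site an independent bias $\theta\sim\mathrm{Beta}(1+\beta,1+\beta)$. The target picks a uniform site and labels it $+1$ with probability $\theta$. At each site, partition the positive points uniformly at random into *full* blocks of size $k$ and at most one smaller block. Do the same for the negative points.

If a site has $A$ positive and $B$ negative points, then shattering with slack gives $m\cdot\mathrm{val}_\rho\le\sum_{\text{sites}}\mathbb E\min(A,B)$. We compare this with (4) site by site.

Fix a site. Condition on all features, and on the labels and blocks at the other sites. Let $t=A+B$, and suppose for now that $t\ge n/2$. In particular $k\le t/20$.

**The law of $A$.** It is beta-binomial: $\pi(A)\propto v(A)v(t-A)$, where $v(j)/v(j-1)=1+\beta/j$. So it is symmetric and unimodal. Its variance is
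$$\frac{t(t+2+2\beta)}{4(3+2\beta)}\le\frac t4+\frac{t^2}{8\beta}\le\sigma^2:=\frac{13kt^2}n,$$
and $\sigma\ge k$. By Chebyshev's inequality, the at most $5\sigma$ integers within $2\sigma$ of $t/2$ carry mass at least $3/4$. At least $k$ integers lie within $k/2$ of $t/2$, and these are the most likely values. Therefore
$$\Pr[|A-B|\le k]\ge\frac{3k}{20\sigma},\qquad\Pr[\min(A,B)<t/4]\le\frac{208k}n,\tag{5}$$
where the second bound is Chebyshev's inequality again.

**The label of a full block.** Write $A=ak+r$ and $B=bk+r'$ with $0\le r,r'<k$. A particular configuration of labels and blocks at the site has probability
$$\pi(A)\,(k!)^{a+b}\,a!\,b!\,r!\,r'!\,/\,t!.$$
Fix a full block $S$. Let $A',B'$ count the positive and negative points of the site outside $S$, and let $a',b'$ count the corresponding full blocks. Given $\mathcal R_S$, the odds that $S$ is positive are
$$\frac{a'+1}{b'+1}\,Q,\qquad\text{where }Q=\prod_{j=1}^k\frac{1+\beta/(A'+j)}{1+\beta/(B'+j)}.$$
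Call $S$ *typical* if $A',B'\ge t/5$. For a typical block,
$$|\log Q|\le\frac{25k\beta\,|A'-B'|}{t^2}\le\frac{|A'-B'|}{2t}.$$

If $a'>b'$, then $|A'-B'|<2k(a'-b')$, while
$$\log\frac{a'+1}{b'+1}\ge\frac{a'-b'}{a'+1}\ge\frac{k(a'-b')}t.$$
So the positive label is the more likely one. The case $a'<b'$ is symmetric. If $a'=b'$, the odds lie in $[1/2,2]$, so $\mu_S\ge1/3$.

**Counting.** Charge a typical full block $1$ if its label opposes the strict majority of the other full blocks at its site. Charge it $1/3$ if those blocks are tied. All other charges are zero. By the preceding paragraph, the expected charge of $S$ given $\mathcal R_S$ is at most $\mu_S$.

When $\min(A,B)\ge t/4$, all full blocks are typical. Every minority block is then charged $1$. If $a=b$, every full block is charged $1$. If $|a-b|=1$, every majority block is charged $1/3$. So the total charge is at least
$$\min(a,b)+\tfrac13\max(a,b)\,\mathbb 1[|a-b|\le1].$$

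We have $k\min(a,b)\ge\min(A,B)-k$ and $k\max(a,b)\ge t/3$. The event $|A-B|\le k$ implies both $|a-b|\le1$ and $\min(A,B)\ge t/4$. By (5), the site's contribution to the sum in (4) is therefore at least
$$\mathbb E\min(A,B)-k-\frac{52kt}n+\frac t9\cdot\frac{3k}{20\sigma}\ \ge\ \mathbb E\min(A,B)-k-\frac{52kt}n+\frac{\sqrt{kn}}{217}.$$

Now average over $t$, which has mean $n$ and variance at most $n$. The event $t<n/2$ has probability at most $4/n\le1/2$, and contributes at most $1$ to $\mathbb E\min(A,B)$. So the site's contribution exceeds $\mathbb E\min(A,B)$ by at least
$$\frac{\sqrt{kn}}{434}-54k\ge\frac{\sqrt{kn}}{1000},$$
provided that $C_0$ is large. Summing over sites and dividing by $m=dn$ gives
$$\mathrm{err}\ge\mathrm{val}_\rho+\frac{\sqrt{kd/m}}{1000}-\xi.$$

**The remaining cases.** Suppose that $C_0\le m<C_0kd$. Choose $k'\le k$ and $d'\le d$ with $m/(2C_0)\le k'd'\le m/C_0$. Such a choice exists because increasing either factor by one at most doubles the product. The construction above, with $d'$ sites and block size $k'$, gives a constant excess error.

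If $m<C_0$, use one site, independent fair labels and singleton blocks. Then (4) gives $\mathrm{err}\ge1/2-\xi$, while $\mathrm{val}_\rho\le1/2-2^{-m}$. □

### D.2 Part (2)

Give each site an independent fair label, so that $\mathrm{val}_\rho=0$. Give each of $o_2,\dots,o_d$ the mass $\nu=\min\{k/(4m),1/(d-1)\}$, and give the rest to $o_1$. The points at a site form one block if there are at most $k$ of them, and form singleton blocks otherwise.

A given point falls in $\{o_2,\dots,o_d\}$ with probability $(d-1)\nu$. By Markov's inequality, its site then holds at most $k$ points with probability at least $3/4$. In that case the label of its block is independent of $\mathcal R_S$, so $\mu_S=1/2$. By (4),
$$\mathrm{err}\ge\tfrac38(d-1)\nu-\xi\ge\tfrac3{64}\min\{1,kd/m\}-\xi.\qquad\square$$
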